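\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Correlation Clustering via Neighborhood Splitting:\\
A Short Proof of the Strong Triadic Closure Rounding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster editing and cluster deletion are lower bounded by two edge labeling problems based on strong triadic closure. Veldt (2022) proved that every feasible labeling can be rounded to a clustering of at most twice its cost. We give one short proof for both problems. It rests on a single double count over open wedges, and needs no pivoting theorem, no probability, and no enumeration of triangle types. The idea is to treat every labeled pair as an edge instead of flipping it, and then to apply the neighborhood splitting step of Cao and Xu (2026). The proof also sharpens the theorem: each new edge in the labeling is charged once instead of twice.
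\end{abstract}

\section{Introduction}
Correlation clustering asks for a partition of a dataset that contradicts as few pairwise similarity judgments as possible \citep{bansal2004}. Its complete unweighted case is \emph{cluster editing}, in which a graph must be turned into disjoint cliques by inserting and deleting few edges. \emph{Cluster deletion} permits only deletions \citep{shamir2004}. Each problem is relaxed by a \emph{strong triadic closure} (STC) labeling problem, which only asks us to mark a pair of nodes in every induced two-edge path \citep{sintos2014}. The main theorem of \citet{veldt2022} is that these relaxations lose at most a factor of two: from $\ell$ marked pairs one can compute, deterministically and combinatorially, a feasible clustering of cost at most $2\ell$. An $\alpha$-approximation for labeling therefore gives a $(2\alpha)$-approximation for clustering.

\emph{Pivoting proofs.} The original proof flips the marked pairs and runs \textsc{Pivot} \citep{ailon2008} on the resulting graph. It assigns weights and budgets to all pairs, and checks the hypotheses of a theorem of \citet{vanzuylen2009} once for each problem. Each half has since been reproved. For cluster deletion, \citet{balmaseda2024} gave a short argument using pivots of maximum degree. For cluster editing, \citet{adriaens2026} improved the factor to $3/2$ by letting nodes join the pivot's cluster with tuned probabilities. Their analysis goes through the possible signs and markings of a triangle. Neither of these two arguments covers the other problem.

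\emph{Splitting arguments.} An alternative to pivoting is to separate a node's neighborhood from the rest of the graph and keep working on \emph{both} sides. \citet{chudnovsky2008} bounded feedback arc sets in this way, finding a good node by counting induced two-edge paths. \citet{caoxu2026b} use such a step for clustering, under the name \emph{Repulsion}. They obtain a randomized 2-approximation for cluster deletion, and a factor-3 rounding of the metric linear program (LP) for constrained correlation clustering.

\textbf{The present work: one double count for both problems.}
We show that splitting proves the whole rounding theorem at once. Regard every marked pair as a weak edge, and every other edge as strong. In an induced path $i$--$k$--$j$, the edge $kj$ leaves the neighborhood of $i$, the edge $ki$ leaves the neighborhood of $j$, and one of the two is weak. So, unless the graph is a clique, some proper neighborhood has at least as many weak edges as strong edges leaving it. We cut there and repeat. Every strong edge that is cut is paid for by a weak one, and this is the factor of two. We obtain the following:
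\begin{itemize}
\item A single proof for editing and deletion, in which deletion is the case with no new edges. Feasibility needs no separate argument, because the algorithm stops only at cliques.
\item A sharper bound. A labeling with weak edges $E_W$ and new edges $E'$ is rounded at cost at most $2|E_W|+|E'|$, in place of $2|E_W|+2|E'|$, and only pairs of $E'$ are ever inserted.
\item All four approximation guarantees of \citet{veldt2022}, with equal or better constants, from the same lemma.
\end{itemize}
Appendices~\ref{app:split} and~\ref{app:main} are the entire proof of the rounding theorem, and they rely on no outside result. The original statements also assert that \textsc{Pivot} in particular attains the factor of two. We give a short direct proof of that assertion too (Theorem~\ref{thm:pivot}), so no part of the theorem is lost.

\section{Preliminaries and Related Work}
All graphs are finite, simple and undirected. The input is $G=(V,E)$, and $n=|V|$. We write $ij$ for an unordered pair of distinct nodes, and $N[p]$ for the set consisting of $p$ and its neighbors. For a function $s$ on pairs, $s(X)=\sum_{e\in X}s(e)$.

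\textbf{Open wedges.} An \emph{open wedge} $i$--$k$--$j$ is a set of three nodes in which $ik$ and $kj$ are edges and $ij$ is not. It has two edges and three pairs.

\subsection{Clustering and Labeling Objectives}
A \emph{mistake} of a partition of $V$ is an edge between two clusters or a non-adjacent pair inside a cluster. Cluster editing minimizes the number of mistakes over all partitions, and cluster deletion does so over partitions into cliques of $G$. Call the optimal values $\OPT^{CE}$ and $\OPT^{CD}$.

An \emph{STC+ labeling} $(E',E_W)$ consists of a set $E'$ of non-adjacent pairs, called \emph{new} edges, and a set $E_W\subseteq E$ of \emph{weak} edges, such that every open wedge of $G$ has a pair in $E'\cup E_W$. The edges in $E\setminus E_W$ are \emph{strong}. When $E'=\emptyset$, we call $E_W$ an \emph{STC labeling}. The problems \textsc{minSTC+} and \textsc{minSTC} minimize $|E'|+|E_W|$ over these two kinds of labelings, with optimal values $\OPT^{+}$ and $\OPT^{STC}$.

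No partition is correct on all three pairs of an open wedge. The mistakes of a partition thus form an STC+ labeling, which has no new edges if the clusters are cliques. Hence
\begin{equation}\label{eq:lower}
\OPT^{+}\le \OPT^{CE}\qquad\text{and}\qquad \OPT^{STC}\le \OPT^{CD}.
\end{equation}

\subsection{Connections to Repulsion}
The closest earlier argument is that of \citet[Section~2.1]{caoxu2026b}. They split along balls of an LP metric, add up the cut cost and the change in a potential over all centers, and group the terms by induced paths. The splitting step and the count in Lemma~\ref{lem:split} should be credited to them. Our lemma states that count with the metric and the potential removed, and for cluster deletion alone it adds little to their work.

Their rounding theorem takes a metric as input, and a labeling does not supply one, since a triangle may have two strong edges and one weak edge. Our contribution is the observation that inserting $E'$ and \emph{keeping} $E_W$ gives everything the count needs, and that the same count then pays for insertions. As far as we know, this proof of the editing theorem and the bound $2|E_W|+|E'|$ are new.

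\section{Splitting Algorithms for Rounding Labelings}
We first state a primitive that partitions a graph with scored edges into cliques. We then apply it with scores $\pm1$.

\subsection{Algorithmic Splitting Primitive}
Let $H$ be a graph on $V$, and take neighborhoods in $H$. For $p\in U\subseteq V$, let $X_p(U)$ be the set of edges of $H$ between $U\cap N[p]$ and $U\setminus N[p]$. Call $p$ a \emph{splitter} of $U$ if $U\setminus N[p]\neq\emptyset$. A set has a splitter exactly when it is not a clique.

\begin{algorithm}[ht]
\caption{$\textsc{Split}(H,s)$}\label{alg:split}
\begin{algorithmic}
\STATE \textbf{Input:} Graph $H$ on $V$, with a real score $s(e)$ for each edge $e$
\STATE \textbf{Output:} Partition of $V$ into cliques of $H$
\STATE Start with the single cluster $V$
\WHILE{some cluster $U$ is not a clique of $H$}
\STATE Choose a splitter $p$ of $U$ with $s(X_p(U))\ge 0$
\STATE Replace $U$ by $U\cap N[p]$ and $U\setminus N[p]$
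\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Suppose that $s(ik)+s(kj)\ge0$ for every open wedge $i$--$k$--$j$ of $H$. Then Algorithm~\ref{alg:split} can always make its choice, and it ends with a partition into cliques of $H$. The set $X$ of edges of $H$ between clusters satisfies $s(X)\ge0$.
\end{lemma}

The algorithm makes fewer than $n$ splits, and each can be found by trying every node, so it runs in polynomial time. Appendix~\ref{app:impl} gives an $O(n^3)$ implementation.

\subsection{Rounding for Cluster Editing and Cluster Deletion}
To round a labeling, we insert its new edges and delete nothing.

\begin{theorem}\label{thm:main}
Let $(E',E_W)$ be an STC+ labeling of $G$. Run Algorithm~\ref{alg:split} on $H=(V,E\cup E')$, with score $+1$ on $E'\cup E_W$ and score $-1$ on strong edges. The output makes at most
\[
2|E_W|+|E'|
\]
mistakes in $G$, and every cluster is a clique of $H$. In particular, an STC labeling $E_W$ yields a cluster deletion solution with at most $2|E_W|$ deleted edges.
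\end{theorem}

A single open wedge, with its missing pair placed in $E'$, shows that the coefficient of $|E'|$ cannot be lowered. The bound is incomparable with the bound $\frac32(|E_W|+|E'|)$ of \citet{adriaens2026}, and is smaller exactly when $|E_W|<|E'|$.

\begin{corollary}\label{cor:alpha}
An $\alpha$-approximation for \textsc{minSTC+} gives a $(2\alpha)$-approximation for cluster editing, and an $\alpha$-approximation for \textsc{minSTC} gives a $(2\alpha)$-approximation for cluster deletion. Moreover,
\[
\OPT^{+}\le\OPT^{CE}\le2\OPT^{+}\qquad\text{and}\qquad\OPT^{STC}\le\OPT^{CD}\le2\OPT^{STC}.
\]
\end{corollary}

\section{Matching, Linear Programming, and Pivot Algorithms}
This section recovers the remaining guarantees of \citet{veldt2022}. None of it is needed for Theorem~\ref{thm:main}.

\subsection{Rounding Matchings and LP Relaxations}
Labelings built from maximal families of disjoint open wedges gave the factors 6 for editing and 4 for deletion. Charging new edges only once improves the first of these.

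\begin{corollary}\label{cor:match}
Applying Theorem~\ref{thm:main} to a maximal family of pair-disjoint open wedges is a deterministic 5-approximation for cluster editing. Applying it to the edges of a maximal family of edge-disjoint open wedges is a deterministic 4-approximation for cluster deletion.
\end{corollary}

The \textsc{minSTC+} LP minimizes $\sum_{ij}z_{ij}$ over nonnegative values on pairs, subject to $z_{ik}+z_{kj}+z_{ij}\ge1$ for each open wedge $i$--$k$--$j$ of $G$. The \textsc{minSTC} LP also requires $z_{ij}=0$ for $ij\notin E$. \citet{veldt2022} rounded each with a loss of 4. Here we only have to change the scores. For editing, the threshold and scores are adapted from the metric rounding of \citet{caoxu2026b}.

\begin{corollary}\label{cor:lp}
Algorithm~\ref{alg:split} rounds any feasible solution of the \textsc{minSTC} LP to a cluster deletion solution of at most twice its value. It rounds any feasible solution of the \textsc{minSTC+} LP to a cluster editing solution of at most three times its value.
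\end{corollary}

These are not the best known factors for all four tasks. In particular, \citet{balmaseda2024} obtain 3 for deletion from disjoint wedges, and \citet{cao2024} obtain $2.4+\varepsilon$ for editing from the \textsc{minSTC+} LP.

\subsection{The Guarantee for Flipping and Pivoting}
\textsc{Pivot} repeatedly chooses an unclustered node and makes a final cluster out of it and its unclustered neighbors. The next statement combines Theorems~4.1 and~4.4 of \citet{veldt2022} with their deterministic versions. We write $\sd$ for symmetric difference.

\begin{theorem}\label{thm:pivot}
Let $(E',E_W)$ be an STC+ labeling of $G$, and put $F=E'\cup E_W$ and $\hat G=(V,E\sd F)$. With uniformly random pivots, \textsc{Pivot} on $\hat G$ makes at most $2|F|$ mistakes in $G$ in expectation. A polynomial-time deterministic choice of pivots makes at most $2|F|$ mistakes. If $E'=\emptyset$, every cluster is a clique of $G$.
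\end{theorem}

Our proof uses the correspondence between pivoting mistakes and open wedges due to \citet{ailon2008}, and the averaging over pivots of \citet{vanzuylen2009}. It is thus closer to the original proof than that of Theorem~\ref{thm:main} is. What it saves is the verification of weights and budgets for the two problems, which becomes one identity about a symmetric difference.

\section{Discussion and Open Questions}
In our proof the factor of two has a direct explanation: an open wedge has two edges, and one of them is weak. The exact gaps between labeling and clustering remain open. For deletion, the worst ratio lies between $8/7$ \citep{gruttemeier2020} and 2. For editing, it lies between $10/9$ \citep{caoxu2026a} and $3/2$ \citep{adriaens2026}. Is there always a partition into cliques of $(V,E\cup E')$ with at most $\frac32|E_W|+|E'|$ mistakes? This would strengthen both Theorem~\ref{thm:main} and the $3/2$ bound. A proof would have to use the integrality of the labeling, since a star with $d\ge2$ leaves needs $d-1$ deletions while its \textsc{minSTC} LP has value $d/2$.

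\appendix
\section{Proofs for Rounding Algorithms}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}
\begin{proof}
Let $U$ be a cluster that is not a clique. The edges of $X_p(U)$ are exactly the edges $kj$ for which $p$--$k$--$j$ is an open wedge of $H$ inside $U$. Counting each wedge from its two ends gives
\begin{equation}\label{eq:count}
\sum_{p\in U}s(X_p(U))\;=\sum_{\substack{\text{open wedges}\\ i\text{--}k\text{--}j\text{ inside }U}}\bigl(s(ik)+s(kj)\bigr)\;\ge\;0.
\end{equation}
A node that is not a splitter contributes zero on the left, and $U$ has a splitter. So some splitter $p$ has $s(X_p(U))\ge0$.

Each split increases the number of nonempty clusters, so the algorithm stops, and then all clusters are cliques. The set $X$ is the disjoint union of the chosen sets $X_p(U)$, so $s(X)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
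No open wedge of $H$ has two strong edges, since it would be an open wedge of $G$ with no pair in $E'\cup E_W$. Thus Lemma~\ref{lem:split} applies. If $a$, $b$ and $c$ count the edges between clusters that lie in $E\setminus E_W$, $E_W$ and $E'$ respectively, the lemma says that $a\le b+c$.

The clusters are cliques of $H$, so the non-edges of $G$ inside clusters are exactly the $|E'|-c$ uncut new edges. The number of mistakes is therefore
\[
a+b+(|E'|-c)\;\le\;2b+|E'|\;\le\;2|E_W|+|E'|.
\]
If $E'=\emptyset$, then $H=G$, so the output is a cluster deletion solution.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:alpha}}
\begin{proof}
By~\eqref{eq:lower}, an $\alpha$-approximate labeling has size at most $\alpha$ times the corresponding clustering optimum. Theorem~\ref{thm:main} at most doubles this cost. Rounding an optimal labeling gives the two upper bounds, and the lower bounds are~\eqref{eq:lower}.
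\end{proof}

\subsection{Proof of Corollary~\ref{cor:match}}
\begin{proof}
Suppose the family has $t$ wedges. For editing, maximality makes their pairs an STC+ labeling with $|E_W|=2t$ and $|E'|=t$. It is rounded at cost at most $5t$. Every partition makes a different mistake in each of the wedges, so $t\le\OPT^{CE}$.

For deletion, maximality makes the $2t$ edges an STC labeling, which is rounded at cost at most $4t$. Every partition into cliques cuts a different edge in each of the wedges, so $t\le\OPT^{CD}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lp}}
\begin{proof}
For deletion, take $H=G$ and $s(e)=2z_e-1$. The LP constraints are the hypothesis of Lemma~\ref{lem:split}, and its conclusion gives $|X|\le2z(X)\le2z(E)$.

For editing, let $E'=\{ij\notin E: z_{ij}\ge1/3\}$ and $H=(V,E\cup E')$. Put $s(e)=3z_e-1$ on $E$ and $s(e)=1$ on $E'$. All scores are at least $-1$, so the hypothesis holds for open wedges of $H$ that have an edge in $E'$. Any other open wedge $i$--$k$--$j$ of $H$ is an open wedge of $G$ with $z_{ij}<1/3$. Then $z_{ik}+z_{kj}>2/3$, and the hypothesis holds again. The lemma gives $|X\cap E|\le3z(E)+|X\cap E'|$, so the number of mistakes is
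\[
|X\cap E|+|E'\setminus X|\;\le\;3z(E)+|E'|\;\le\;3z(E)+3z(E')\;\le\;3\sum_{ij}z_{ij}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pivot}}
\begin{proof}
Give score $s=2$ to the pairs in $F$ and $s=-1$ to all other pairs. Every open wedge of $\hat G$ has a pair in $F$, as otherwise it would be an open wedge of $G$ missed by the labeling. So its three pairs have nonnegative total score.

Consider a round with unclustered set $U$. Let $M_p$ be the set of pairs in $U$ that become mistakes \emph{in $\hat G$} if $p$ is the pivot. These are the edges of $\hat G$ that leave the new cluster and the non-edges inside it. Thus $ij\in M_p$ exactly when $\{p,i,j\}$ is an open wedge of $\hat G$ inside $U$. It follows that $\sum_{p\in U}s(M_p)$ adds up the three scores of each such wedge, and is nonnegative.

Let $M$ be the set of all mistakes of the output in $\hat G$. It is the disjoint union of the sets $M_p$ over at most $n$ rounds. Uniformly random pivots therefore give $\mathbb{E}[s(M)]\ge0$, and pivots that maximize $s(M_p)$ give $s(M)\ge0$. Since $G$ and $\hat G$ differ exactly on $F$, the mistakes in $G$ are $M\sd F$. Both bounds now follow from
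\[
|M\sd F|+s(M)\;=\;|F\setminus M|+2|F\cap M|\;\le\;2|F|.
\]
Finally, if $E'=\emptyset$, each pivot is joined to the other nodes of its cluster by strong edges. Two strong edges never form an open wedge of $G$ in this case, so the cluster is a clique of $G$.
\end{proof}

\section{Implementation of the Splitting Primitive}\label{app:impl}
For each node $p$, with current cluster $U$, store $s(X_p(U))$. This is the sum of $s(kj)$ over the open wedges $p$--$k$--$j$ inside $U$, so all initial values can be computed in $O(n^3)$ operations. When $U$ is split, list the triples in $U$ that meet both sides, and subtract the contributions of those that are open wedges. Each triple is listed at most once in the whole run. Finding the splitters takes $O(n^2)$ operations per split. Algorithm~\ref{alg:split} therefore uses $O(n^3)$ operations in total.

One may instead choose a uniformly random splitter, as \citet{caoxu2026b} do, without looking at the scores. By~\eqref{eq:count}, each split then has nonnegative expected score given the earlier splits. Hence $\mathbb{E}[s(X)]\ge0$, and the bound of Theorem~\ref{thm:main} holds in expectation.

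\end{document}
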